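\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Un}{\mathrm{Unif}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Randomization in the Generalized Colonel Blotto Game with Steep Payoffs and No Dominant Battlefield}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dividing a limited resource among contested targets is a basic problem in network security, communications, and elections, and the Colonel Blotto game is its standard model. Optimal play in this game is randomized. To obtain simpler solutions, a generalized game has been proposed in which the win-or-lose rule is replaced by an arctangent of steepness $k$. This paper studies how many pure allocations the generalized game requires. The budgets $R^a\ge R^b$ and the normalized battlefield values are fixed and satisfy $\max_i v_i<R^b/(2R^a)$, and $k$ is large. For every accuracy $\varepsilon$ between $e^{-k}$ and a small constant, the least number of allocations in an $\varepsilon$-optimal strategy is shown to be of order $k\log(1+1/(k\varepsilon))$, for either player. Every exactly optimal strategy uses at least order $k^2$ different amounts in each battlefield. Under the same assumptions, the value of the game is exponentially close, in $k$, to that of the relaxation in which budgets hold only in expectation. For this relaxation, with arbitrary fixed values and budgets, every optimal strategy has $(\gamma+o(1))(kv_iR^a)^2$ atoms in battlefield $i$, where $\gamma=1/2$ for unequal budgets and $\gamma=3/4$ for equal budgets. An upper bound for exactly optimal strategies under hard budgets is left open.
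\end{abstract}

\section{Introduction}
Two opponents must often divide their resources among the same targets without observing each other, as when a jammer and a transmitter share channels or two candidates court voters~\cite{Myerson}. The \emph{Colonel Blotto game} (CBG)~\cite{Borel,GrossWagner,Roberson} describes such conflicts by awarding each battlefield to the player who sends more to it. Its main solution method starts from the General Lotto game, in which budgets hold only on average~\cite{KR}, and couples the resulting marginals so that every draw is affordable. Perchet, Rigollet, and Le Gouic~\cite{PRL}, using the joint mixability theorem of~\cite{WW}, showed that this is possible exactly when $\max_iv_i\le R^b/(2R^a)$. Here the $v_i$ are the normalized battlefield values and $R^a\ge R^b$ are the budgets. Explicit couplings were recently given in~\cite{BG}.

These strategies randomize over a continuum of allocations, and several works have sought simpler ones. Strategies with a bounded number of allocations are optimized in~\cite{Behnezhad}, polynomial battlefield payoffs are treated in~\cite{Mazur}, and approximate equilibria for many battlefields are built in~\cite{VLS}. Ferdowsi, Sanjab, Saad, and Ba\c{s}ar~\cite{FSSB} introduced the \emph{generalized Colonel Blotto game} (GCBG), where the share of a battlefield is an arctangent of $k$ times the difference of the allocations. They reported a pure equilibrium for unequal budgets and all large $k$. Their argument, however, computes the richer player's response to a known allocation and does not rule out deviations by the poorer player. Thus, the amount of randomization that the GCBG needs remained undetermined.

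The closest results on this question are one-dimensional. Counting the zeros of an analytic payoff in order to control an optimal support goes back to Karlin~\cite{Karlin}. For a single logistic contest with linear costs~\cite{Hirshleifer}, Ewerhart and Sun~\cite{ES} proved that the symmetric game has a unique, finitely supported equilibrium and bounded its number of atoms from below; see also~\cite{Ewerhart}. A parallel problem arises for the amplitude-constrained Gaussian channel, where exact~\cite{WBD,FBD} and approximate~\cite{BD} optimizers have been studied. From that literature we borrow two ideas: a very flat mixture needs many atoms~\cite{WBD,BD}, and local moment matching produces sparse mixtures~\cite{MWY}. With three or more battlefields and hard budgets, however, an optimal strategy need not solve any one-dimensional problem, and discrete marginals generally cannot be coupled to have a constant sum.

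The main contribution of this paper is to overcome this obstacle and find the trade-off between accuracy and randomization in the GCBG. For fixed values and budgets with $\max_iv_i<R^b/(2R^a)$, and for large $k$:
\begin{itemize}
\item We prove that $\Theta\big(k\log(1+1/(k\varepsilon))\big)$ allocations are necessary and sufficient for $\varepsilon$-optimal play when $e^{-k}\le\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0>0$. Exactly optimal play needs $\Omega(k^2)$ allocations (Theorem~\ref{thm:main}). In particular, the pure equilibria stated in~\cite[Theorem 4]{FSSB} do not exist in this range.
\item We prove that replacing the hard budgets by budgets in expectation changes the value by at most $e^{-ck}$ (Theorem~\ref{thm:value}).
\item We find the number of atoms of every optimal strategy of the relaxed game, including its leading constant (Theorem~\ref{thm:count}). This result needs no restriction on the values or budgets.
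\end{itemize}
The proof first shows that payoffs against a relaxed equilibrium are exponentially close to linear on almost all of its range. This lets us replace most of the atoms by a density at exponentially small cost. The smoothed marginals are compatible with hard budgets, by a stability property of the classical marginals. Finally, a strategy that does well against them must itself generate almost linear payoffs, which requires many atoms. We close with an example.

\section{The Generalized Colonel Blotto Game}
\subsection{Classical Colonel Blotto Game}
Players $a$ and $b$ have budgets $R^a\ge R^b>0$ and compete over $n$ battlefields with values $v_i>0$, where $\sum_iv_i=1$. The opponent of player $j$ is denoted by $-j$. An \emph{allocation} of player $j$ is a point of
\[
\mathcal Q^j=\Big\{\boldsymbol x\in[0,\infty)^n \,\Big|\, \sum_i x_i\le R^j\Big\}.
\]
In the CBG, the larger amount wins the whole battlefield. Expected payoffs depend only on the $n$ marginals of a mixed strategy. The \emph{total mean} of an $n$-tuple of probability measures is the sum of their means. The optimal marginals of the General Lotto game~\cite{KR} are
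\begin{equation}\label{eq:M}
M^j_i=(1-p^j)\delta_0+p^j\,\Un[0,\ell_i],\qquad \ell_i=2v_iR^a,\qquad p^j=R^j/R^a.
\end{equation}
They have total mean $R^j$ and yield the payoffs $V_\infty^b=R^b/(2R^a)$ and $V_\infty^a=1-V_\infty^b$. We say that \emph{no battlefield is dominant} if
\begin{equation}\label{eq:C}
\max_i v_i<\frac{R^b}{2R^a},\qquad\text{that is,}\qquad \max_i\ell_i<R^b .
\end{equation}
This implies $n\ge3$. We will use the following known coupling result.

\begin{lemma}[Wang and Wang~\cite{WW}]\label{lem:WW}
For each $i$, let $\rho_i$ be a probability measure on $[s_i,t_i]$ that has a nonincreasing density there, apart from a possible atom at $s_i$. Let $R$ be the total mean. If $\sum_is_i+\max_i(t_i-s_i)\le R$, then some random vector with these marginals has sum $R$ almost surely.
\end{lemma}
The theorem on monotone densities in~\cite{WW} also asks that $R\le\sum_it_i-\max_i(t_i-s_i)$. This is automatic here, since each mean is at most the midpoint. Atoms, including point masses, are covered by spreading them over $[s_i,s_i+\delta]$ and taking a weak limit.

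\subsection{Generalized Game and Its Relaxation}
Let
\[
F(t)=\frac12+\frac1\pi\arctan t,\qquad P_y(t)=\frac{y}{\pi(y^2+t^2)},\qquad P=P_1=F'.
\]
In the GCBG~\cite{FSSB}, a player who chooses $\boldsymbol x$ against $\boldsymbol y$ receives $\sum_iv_iF(k(x_i-y_i))$. The two payoffs sum to one. The game is continuous on compact sets, so it has optimal mixed strategies and values $V^a(k)+V^b(k)=1$.

\begin{definition}
A mixed strategy of player $j$ is \emph{$\varepsilon$-optimal} if it guarantees at least $V^j(k)-\varepsilon$. We write $S^j(k,\varepsilon)$ for the least number of allocations in the support of such a strategy, which may be infinite.
\end{definition}

In the \emph{relaxed game}, the payoffs are the same, but player $j$ chooses any $n$ probability measures on $[0,\infty)$ with total mean at most $R^j$. These strategy sets are convex and weakly compact, and the payoff is continuous and affine in each strategy. Hence this game also has optimal strategies and values $V^a_{\rm rel}(k)+V^b_{\rm rel}(k)=1$.

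As $k\to\infty$, an amount $x\ge0$ wins a share of at most $x/\ell+o(1)$ against $\Un[0,\ell]$, uniformly in $x$. Consequently, the marginals $M^j$, dilated by a fixed factor $s\ge1$, earn at least
\begin{equation}\label{eq:dilate}
V_\infty^j+\Big(1-\frac1s\Big)\frac{R^b}{2R^a}-o(1)
\end{equation}
against every relaxed strategy of the opponent. Taking $s=1$ shows that $V^j_{\rm rel}(k)\to V^j_\infty$.

Throughout, the values and budgets are fixed. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $k$ or $\varepsilon$. We write $\ii$ for the imaginary unit, $|\nu|$ for the mass of a positive measure, and $\|\cdot\|$ for the total variation norm.

\section{Solution of the GCBG}
\subsection{Equilibria of the Relaxed Game}
Condition~\eqref{eq:C} is not needed in this subsection. For each $k$, take any pair $(\alpha,\beta)$ of optimal strategies of $a$ and $b$ in the relaxed game. If $R^a=R^b$, both players have the same optimal strategies, and we take $\beta=\alpha$. Fix a battlefield $i$ and put $p=R^b/R^a$. We first rescale this battlefield so that the steepness and the price of resources both equal one.

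\begin{lemma}\label{lem:reduce}
There are positive multiples $\mu$ and $\nu$ of the images of $\alpha_i$ and $\beta_i$ under $x\mapsto kx$ with the following properties, where $L=|\mu|$, $X=\operatorname{supp}\mu$, $Y=\operatorname{supp}\nu$, and $k\to\infty$.
\begin{enumerate}
\item[(a)] $X$ and $Y$ are finite. For suitable additive constants, the functions
\[
h(t)=\mathrm{const}+t-F*\nu(t),\qquad \tilde h(t)=\mathrm{const}+t-F*\mu(t)
\]
are nonnegative on $[0,\infty)$, with $h=0$ on $X$ and $\tilde h=0$ on $Y$.
\item[(b)] $L/k\to\ell_i$ and $X\cup Y\subset[0,L+o(L)]$. When positions and masses are divided by $L$, $\mu$ tends weakly to $\Un[0,1]$ and $\nu$ to $\Un[0,1]+(1/p-1)\delta_0$.
\item[(c)] If $p=1$, then $\mu=\nu$. If $p<1$, then $\min X>0$ and $\nu(\{0\})=(1/p-1)L+o(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W(R)$ be the best payoff against $\beta$ with mean budget $R$. It is concave and strictly increasing, with values in $[0,1]$. Thus $\alpha$ exhausts its budget, and $W$ has a supergradient $\lambda_a\in(0,1/R^a]$ at $R^a$. Each $\alpha_i$ is then supported on maximizers of $v_i\int F(k(x-y))\,d\beta_i(y)-\lambda_ax$ over $x\ge0$. By Markov's inequality, $W(R)\to1$ as $R\to\infty$, uniformly in $k\ge1$, whereas $W(R^a)\to V_\infty^a<1$. So $\lambda_a$ is bounded away from zero. Define $\lambda_b$ in the same way, with $\lambda_b=\lambda_a$ if $p=1$. Put $T_j=v_i/\lambda_j$, and give $\mu$ and $\nu$ the masses $kT_b$ and $kT_a$. The marginals are supported in $[0,T_a]$ and $[0,T_b]$, and $h,\tilde h$ are analytic and nonconstant. This proves (a).

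Pass to a subsequence along which the multipliers, the marginals, and the expected share $w$ of player $a$ converge, in every battlefield. Let $\mathsf A$ and $\mathsf B$ be the limiting distribution functions in battlefield $i$. Optimality and right continuity give $T_a\mathsf B(x)-x\le T_aw-\int t\,d\mathsf A(t)$ for all $x\ge0$. Hence $\int\mathsf B\,d\mathsf A\le w$, and likewise $\int\mathsf A\,d\mathsf B\le1-w$. The two integrals sum to one plus the probability of a tie. So there are no ties, equality holds, and the limit is an equilibrium of the all-pay auction with prizes $T_a$ and $T_b$. This equilibrium is unique~\cite{BKV}. The player with the larger prize bids uniformly on $[0,\min_jT_j]$. The other does so with probability $\min_jT_j/\max_jT_j$ and otherwise bids zero. The two budget equations now force $T_b\to\ell_i$ and $T_a\to\ell_i/p$, which gives the limits in (b). Moreover, $Y\subset[0,L]$, and every $x\in X$ satisfies
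\[
|\nu|-x\ge F*\nu(L/2)-L/2=|\nu|-L+o(L).
\]

For (c), let $x_1=\min X$. The derivative $\tilde h'=1-P*\mu$ is strictly decreasing on $(-\infty,x_1]$. A point of $Y\cap(0,x_1]$ would be a zero of both $\tilde h$ and $\tilde h'$, which would give $\tilde h(0)<0$. So $\nu((0,x_1])=0$. Next, $h(x_1+r)\ge h(x_1)$ gives $\int_{x_1}^{x_1+r}P*\nu\le r$, so $\nu([x_1,x_1+r])\le4r$ for $r\ge1$. Thus $\nu((0,\eta L])\le4\eta L$ for each fixed $\eta>0$, and (b) yields $\nu(\{0\})=(1/p-1)L+o(L)$. If $x_1=0$, then $\nu(\{0\})\le4$, which is impossible for $p<1$.
\end{proof}

The arctangent payoff makes the derivatives
\[
u=h'=1-P*\nu,\qquad \tilde u=\tilde h'=1-P*\mu
\]
rational. The function $u$ has simple poles at $Y\pm\ii$, and hence $2|Y|$ zeros. Also,
\begin{equation}\label{eq:far}
|u(z)-1|\le CL/\operatorname{dist}(z,Y)^2\qquad\text{if }\operatorname{dist}(z,Y)\ge2 .
\end{equation}
Fix $H=C\sqrt L$ so that $|u-1|\le1/2$ at distance at least $H$ from $Y$, and likewise for $\tilde u$ and $X$. Write $x_1=\min X$ and $y_1=\min Y$. For $x\in X\setminus\{x_1\}$, let $s(x)$ be a maximum point of $h$ between $x$ and the preceding point of $X$. The $2|X|-2$ points $x$ and $s(x)$, each counted once, are the \emph{regular} zeros of $u$. Its remaining zeros, counted with multiplicity, are \emph{extra}.

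The function $h$ is holomorphic in the strip $\Sigma=\{|\Im z|<1\}$. Its regular zeros are a double zero at each positive point of $X$, and a simple zero at $0$ if $0\in X$. Its remaining zeros in $\Sigma$ are extra. The same terms apply to $\tilde u$ and $\tilde h$. We next show that almost all zeros are regular.

\begin{lemma}\label{lem:zeros}
We have $\big||X|-|Y|\big|\le1$. Together, $u$ and $\tilde u$ have four extra zeros $\zeta_1,\dots,\zeta_4$, and the extra zeros of each function split into pairs of points at distance $o(L)$. Each of $h$ and $\tilde h$ has at most four extra zeros.
\end{lemma}
\begin{proof}
The numbers of extra zeros of $u$ and $\tilde u$ are $2|Y|-2|X|+2$ and $2|X|-2|Y|+2$. They are nonnegative and even, and their sum is four. Nonreal zeros are paired by conjugation and have imaginary parts at most $H$ in size. On the real line, $u$ is positive just to the right of each point of $X$, negative just to the left of each positive point of $X$, and positive near $+\infty$. So there is an even number of extra zeros in each gap of $X$, at each point of $X\setminus\{x_1\}$, and to the right of $\max X$. The number in $(-\infty,x_1]$ is then even as well. All real zeros lie in $[-H,L+o(L)]$, so Lemma~\ref{lem:reduce}(b) shows that each of these groups has diameter $o(L)$. The same argument applies to $\tilde u$.

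On the upper edge of $\Sigma$,
\[
\Im h(t+\ii)=1-\frac1{4\pi}\int\log\Big(1+\frac4{(t-y)^2}\Big)\,d\nu(y).
\]
This function is strictly concave between consecutive points of $Y$ and strictly monotone on the two outer rays. It therefore has at most $2|Y|$ zeros. Consider a long rectangle $\Sigma\cap\{|\Re z|<T\}$ with small discs around $Y\pm\ii$ removed. On the upper half of its boundary, $\Im h>0$ on the vertical sides, because $\Re u>0$ there, and $\Im h<0$ on the small arcs. If $e$ is real and $h-e$ has no zero on the boundary, then $\arg(h-e)$ changes by at most $(2|Y|+1)\pi$ along this half. By symmetry, $h-e$ has at most $2|Y|+1$ zeros inside. Letting $e\to0$ and exhausting $\Sigma$, we get the same bound for $h$. At least $2|X|-1$ of these zeros are regular, which leaves at most four. The proof for $\tilde h$ is the same.
\end{proof}

Let $\theta$ be the indicator function of $\bigcup_x[s(x),x]$, and define $\tilde\theta$ in the same way from $Y$. The next lemma says that, on average, $s(x)$ is the midpoint of its gap. We use two standard facts~\cite[Theorem 4.1.9]{Hormander}. First, a sequence of subharmonic functions on a domain that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. Second, a continuous upper bound for the limit holds for the subsequence up to $o(1)$, locally uniformly (Hartogs' lemma).

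\begin{lemma}\label{lem:half}
The functions $\theta(L\,\cdot)$ and $\tilde\theta(L\,\cdot)$ converge to $1/2$ weak-$*$ in $L^\infty[0,1]$.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$ and a large $\Lambda$. Call $x_0\in[\eta L,(1-\eta)L]$ \emph{good} if
\begin{equation}\label{eq:good}
(\mu+\nu)([x_0-r,x_0+r])\le\Lambda r\qquad\text{for all }r\ge1,
\end{equation}
and no extra zero of $u,\tilde u,h,\tilde h$ has its real part within distance $1$ of $x_0$. By the Hardy--Littlewood maximal inequality, the points of $[0,L]$ that are not good have measure at most $(2\eta+C/\Lambda)L+O(1)$.

\textit{Step 1: both measures have mass near a good point.} Let $x_0+g$ be the first point of $X\cup Y$ to the right of $x_0$. Suppose that it belongs to $X$; the other case is symmetric. Then $P*\nu(x_0+g)=1$. Suppose $g\ge1$. By~\eqref{eq:good}, the atoms in $(-\infty,x_0]$ contribute at most $C\Lambda/g$ to $P*\nu$ on $[x_0+g/3,x_0+g]$. The other atoms contribute at most $C\Lambda/g$ on the first half of this interval and, by monotonicity, at most $1$ on the second half. Hence
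\[
0\ge h(x_0+g)-h(x_0+g/3)\ge g/3-C\Lambda ,
\]
so $g\le C\Lambda$ in all cases. By~\eqref{eq:good}, atoms farther than a constant $D=D(\Lambda)$ from $x_0$ contribute at most $1/2$ to $P*\nu(x_0+g)$. Since $P\le1/\pi$, we get $\nu([x_0-D,x_0+D])\ge1$. At a point of $Y$ in this interval we have $P*\mu=1$. After enlarging $D$, the same bound therefore holds for $\mu$.

\textit{Step 2: $u$ and $\tilde u$ are small near most good points.} For every real $r$,
\[
\int h(x+r)\,d\mu(x)+\int\tilde h(y-r)\,d\nu(y)=r(|\mu|-|\nu|).
\]
Indeed, both sides vanish at $r=0$, and their derivatives agree because $P$ is even. Since $\tilde u\le1$, we have $\tilde h(y-r)\ge-r$ for $y\in Y$ and $r\ge0$. Thus, for $0\le r\le1$,
\[
\int h(x+r)\,d\mu(x)+\int_{y\ge1}\tilde h(y-r)\,d\nu(y)\le r\big(L-\nu([1,\infty))\big)\le o(L).
\]
Both integrands are nonnegative. By Fubini's theorem, Markov's inequality, and Step 1, we may discard a set of good points of measure $o(L)$ so that the following holds uniformly. Within distance $D$ of each remaining point there are $x\in X$ and $y\in Y$ with
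\[
\int_0^1h(x+r)\,dr+\int_0^1\tilde h(y-r)\,dr=o(1).
\]

Take any sequence of remaining points, and translate them to the origin. We pass to subsequences freely. By~\eqref{eq:good}, $|u(z)|$ and $|\tilde u(z)|$ are $O\big(1/\big||\Im z|-1\big|\big)$ on each compact set. So $h$ and $\tilde h$ form normal families in $\Sigma$, and every limit vanishes on an interval. Hence $u,\tilde u\to0$ locally uniformly in $\Sigma$. In each half-plane of $|\Im z|>1$, they converge to functions that are not identically zero, since~\eqref{eq:good} gives $|u(\ii y)-1|+|\tilde u(\ii y)-1|\le C\Lambda/|y|$ for $|y|\ge2$.

\textit{Step 3: the local limit of $\log|u|$.} Put $\kappa=-\log\max_{|z|\le1/2}|u\tilde u|$, so $\kappa\to\infty$. The functions $\kappa^{-1}\log|u|$ and $\kappa^{-1}\log|\tilde u|$ are subharmonic and locally bounded above in $\Sigma$. By the choice of $\kappa$, neither tends to $-\infty$ locally uniformly. So they converge in $L^1_{\rm loc}(\Sigma)$, and $X$ and $Y$ have $O(\kappa)$ points in each bounded interval. Let $\sigma$ and $\tilde\sigma$ be the vague limits of $\kappa^{-1}$ times their counting measures.

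There are $O(\kappa)$ poles in any fixed disc. Adding $\kappa^{-1}\log|z-q|$ for each such pole $q$ makes the two functions subharmonic in that disc, with positive parts bounded in $L^1$. The added potentials are themselves relatively compact in $L^1_{\rm loc}$. Therefore
\[
\kappa^{-1}\log|u|\to\varphi,\qquad\kappa^{-1}\log|\tilde u|\to\tilde\varphi\qquad\text{in }L^1_{\rm loc}(\mathbb C).
\]
The limits are nonpositive, even in $\Im z$, and zero for $|\Im z|>1$. Since the points $s(x)$ interlace with $X$,
\[
\Delta\varphi=2\pi(2\sigma-\tilde\sigma^+-\tilde\sigma^-),\qquad
\Delta\tilde\varphi=2\pi(2\tilde\sigma-\sigma^+-\sigma^-),
\]
where the superscripts denote translation by $\pm\ii$. These measures cancel in the locally finite sum
\[
\sum_{m\in\mathbb Z}\big[\varphi(z+2m\ii)+\tilde\varphi(z+(2m+1)\ii)\big].
\]
The sum is thus harmonic in the plane and nonpositive, so it equals a constant $-\omega$. For $0<\Im z<1$, this reads $\varphi(z)+\tilde\varphi(z-\ii)=-\omega$. In particular, $\varphi$ is bounded and harmonic there. Both limits lie in $W^{1,1}_{\rm loc}(\mathbb C)$, since their Laplacians are measures, so their traces on $\Im z=\pm1$ vanish. Hence $\varphi$ has boundary values $0$ on $\Im z=1$ and $-\omega$ on the real line. It follows that
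\[
\varphi=\tilde\varphi=-\omega(1-|\Im z|)\quad\text{in }\Sigma,\qquad d\sigma=\frac{\omega}{2\pi}\,dt .
\]
Finally, $\omega>0$, because $\varphi+\tilde\varphi\le-1$ on $|z|\le1/2$.

\textit{Step 4: the sign of $u$.} The set $X$ becomes dense in bounded intervals. Writing $h(z)$ as the integral of $u$ along the segment from the point of $X$ nearest to $\Re z$, we obtain $\kappa^{-1}\log|h|\le\varphi+o(1)$ locally uniformly in $\Sigma$, by Hartogs' lemma. Suppose a subharmonic limit of $\kappa^{-1}\log|h|$, possibly $-\infty$, were smaller than $\varphi$ at some point. Then Hartogs' lemma and Cauchy's estimate would keep $\kappa^{-1}\log|u|$ below $\varphi$ by a fixed amount on a small disc. This is impossible, so $\kappa^{-1}\log|h|\to\varphi$ in $L^1_{\rm loc}(\Sigma)$. As $h$ has no extra zero in the unit disc,
\begin{equation}\label{eq:logder}
\frac{h'}{\kappa h}\to-\ii\omega\qquad\text{locally uniformly in the upper half-disc.}
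\end{equation}
In the unit disc, $\log|h|-2\sum_{x\in X,|x|<1}\log|z-x|$ is harmonic, even in $\Im z$, and $O(\kappa)$ in $L^1_{\rm loc}$. Its vertical derivative is therefore $O(\kappa|\Im z|)$ on $|z|\le1/2$. Consider the rectangle $|\Re z|<1/4$, $0<\Im z<\delta$. For large $L$, at least $\omega\kappa\delta/(2\pi)$ points of $X$ lie within $\delta$ of $\Re z$. So, for a small fixed $\delta$,
\[
-\Im\frac{h'}{h}=\frac{\partial\log|h|}{\partial\Im z}\ge\Im z\,\Big(\sum_{x\in X,|x|<1}\frac2{|z-x|^2}-C\kappa\Big)\ge\kappa\Im z\,\Big(\frac{\omega}{2\pi\delta}-C\Big)>0 .
\]
Thus $-\arg(h'/h)$ is harmonic in the rectangle, with values in $(0,\pi)$. On the base it equals $\pi$ where $u<0$ and $0$ where $u>0$. This boundary function is $\pi\theta$, since $u$ has no extra zeros nearby. By~\eqref{eq:logder}, $-\arg(h'/h)\to\pi/2$ locally uniformly. For uniformly bounded harmonic functions, this implies weak-$*$ convergence of the boundary values. Hence the average of $\theta$ on $(x_0-1/4,x_0+1/4)$ tends to $1/2$.

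The sequence of points was arbitrary, so this convergence is uniform over the remaining good points. Average over $x_0$, and then let $\eta\to0$ and $\Lambda\to\infty$. The proof for $\tilde\theta$ is the same.
\end{proof}

We can now count the atoms by comparing the zeros and poles of $u\tilde u$.

\begin{theorem}\label{thm:count}
Fix any values and any budgets $R^a\ge R^b>0$. In the relaxed game, the marginal in battlefield $i$ of every optimal strategy of either player has finite support. As $k\to\infty$, its number of atoms is
\[
(\gamma+o(1))\,(kv_iR^a)^2,\qquad \gamma=\begin{cases}1/2,&R^a>R^b,\\3/4,&R^a=R^b.\end{cases}
\]
\end{theorem}
\begin{proof}
At infinity, $u\tilde u=1-(|\mu|+|\nu|)/(\pi z^2)+O(z^{-3})$. So the zeros and the poles of $u\tilde u$ have the same sum, and their sums of squares differ by $O(L)$. For $q=1,2$, the $q$th powers of the regular zeros of $u$ sum to $2\sum_{x\in X}x^q-2x_1^q-\int qt^{q-1}\theta(t)\,dt$. Also, $(x+\ii)^2+(x-\ii)^2=2x^2-2$. Since $x_1,y_1=o(L)$, Lemma~\ref{lem:half} gives
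\[
\sum_{l=1}^4\zeta_l=L+o(L),\qquad 2(|X|+|Y|)=L^2-\sum_{l=1}^4\zeta_l^2+o(L^2).
\]
If $p=1$, then $u=\tilde u$, and the two pairs of Lemma~\ref{lem:zeros} coincide. If $p<1$, then $x_1>0$ is an extra zero of $u$, so one pair is $o(L)$. Hence, up to order,
\begin{equation}\label{eq:zeta}
\frac{(\zeta_1,\dots,\zeta_4)}L\to\begin{cases}(0,0,\tfrac12,\tfrac12),&p<1,\\(\tfrac14,\tfrac14,\tfrac14,\tfrac14),&p=1.\end{cases}
\end{equation}
Thus $|X|$ and $|Y|$ are asymptotic to $L^2/8$ in the first case and to $3L^2/16$ in the second. It remains to substitute $L\sim2kv_iR^a$.
\end{proof}

The same information shows that $u$ is exponentially small away from the ends of the support.

\begin{proposition}\label{prop:flat}
For every $\delta>0$ there is $c>0$ such that $|u|,|\tilde u|\le e^{-cL}$ on $[\delta L,(1-\delta)L]$ for all large $k$.
\end{proposition}
\begin{proof}
By symmetry it suffices to treat $u$. Put $\Phi(z)=\log|2\sinh(\pi z/2)|$. Multiply the translates of $u(z)\tilde u(z+\ii)$ by all multiples of $2\ii$. Euler's product for $\sinh$ gives, for almost every real $t$,
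\begin{align}
&\sum_{m\text{ even}}\log|u(t+m\ii)|+\sum_{m\text{ odd}}\log|\tilde u(t+m\ii)|\nonumber\\
&\quad=\sum_{u(z)=0}\Phi(t-z)-2\sum_{x\in X}\Phi(t-x)+\sum_{\tilde u(z)=0}\Phi(t+\ii-z)-2\sum_{y\in Y}\Phi(t+\ii-y).\label{eq:euler}
\end{align}
We integrate this identity over $[x_0,x_0+1]$, where $0\le x_0\le L$.

On each horizontal line, $\Phi(z)-\pi|\Re z|/2$ is integrable, with a uniform bound. Its average over a moving unit window is therefore bounded and has bounded variation. The intervals $[s(x),x]$ are disjoint, so the right-hand side integrates to
\[
\frac\pi2\Big[\int(\theta+\tilde\theta)(t)\operatorname{sgn}(x_0-t)\,dt+\sum_l|x_0-\Re\zeta_l|-2|x_0-x_1|-2|x_0-y_1|\Big]+O(1).
\]
By Lemma~\ref{lem:half} and~\eqref{eq:zeta}, this equals $-\pi L\,\tau(x_0/L)+o(L)$ uniformly in $x_0$, where
\[
\tau(\xi)=\min\{\xi,1-\xi\}\ \text{ if }p<1,\qquad\tau(\xi)=\min\{3\xi,1-\xi\}\ \text{ if }p=1.
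\]

We claim that the terms with $m\ne0$ on the left of~\eqref{eq:euler} contribute $o(L)$. By~\eqref{eq:far}, those with $|m|>H$ contribute $O(\sqrt L)$. For $1\le m\le H$, put $f(t)=\log|u(t+\ii)|$. Partial fractions give $|u(t+\ii)|\le CL+|\int d\nu(y)/(t-y)|$. By Boole's identity, the last modulus exceeds $s$ on a set of measure $2|\nu|/s$. Hence $f^+$ has integral $O(\log L)$ on every unit interval.

Let $B$ be the Blaschke product, for the half-plane $\Im z>1$, of the zeros of $u$ in that half-plane. There are at most two of them, at height at most $H$. Then
\[
\log|u(t+(1+y)\ii)|=P_y*f(t)+\log|B(t+(1+y)\ii)|,\qquad y\ge0,
\]
with $P_0=\delta_0$. The last term has integral $O(\log L)$ on unit intervals. Taking $y=H$ shows that $P_H*f\ge-1$, so $P_H*|f|\le1+2P_H*f^+=O(\log L)$. The average of $P_{m-1}$ over a unit window is at most $CP_m\le C(H/m)P_H$. Thus the $m$th term contributes $O((H/m)\log L)$. The same holds for $\tilde u$ and for negative $m$. The total is $O(\sqrt L\log^2L)$, which proves the claim. Therefore
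\[
\int_{x_0}^{x_0+1}\log|u(t)|\,dt=-\pi L\,\tau(x_0/L)+o(L).
\]

Finally, $\log|u|-\log(CL)$ is subharmonic and nonpositive on $|\Im z|\le1/2$. Poisson's inequality in the strip $0<\Im z<1/2$ gives $\log|u(x_0+\ii/4)|\le-cL\tau(x_0/L)+o(L)$. A second application, in the strip $-1/2<\Im z<1/4$, gives such a bound on the real line.
\end{proof}

\subsection{Restoring the Hard Budgets}
The discrete marginals of Theorem~\ref{thm:count} need not come from a mixed strategy on $\mathcal Q^j$. Proposition~\ref{prop:flat} allows us to replace them by marginals close to~\eqref{eq:M} in total variation.

\begin{proposition}\label{prop:smooth}
For every $\eta>0$ there is $c>0$ such that, for large $k$, each player $j$ has a relaxed strategy $\rho$ with total mean $R^j$ that guarantees $V^j_{\rm rel}(k)-e^{-ck}$ and satisfies the following. Each $\rho_i$ is supported in $[0,\ell_i+\eta]$, has $\|\rho_i-M_i^j\|\le\eta$, and is at least $M_i^j/2$ on $[\ell_i/3,2\ell_i/3]$.
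\end{proposition}
\begin{proof}
We modify $\nu$ in each battlefield; $\mu$ is treated in the same way. Fix a small $\delta>0$ and put $I=[2\delta L,(1-2\delta)L]$. Let
\[
w=1+P*u=2-P*P*\nu .
\]
By Proposition~\ref{prop:flat} and the bound $|u|\le1+P*\nu$, we have $w=1+O(1/(\delta^2L))$ on $I$. Let $\chi$ be the convolution of the indicator of $[3\delta L,(1-3\delta)L]$ with the standard normal density. It is entire, and $|\chi(z)|\le e^{1/2}\chi(\Re z)$ for $|\Im z|\le1$.

Let $\psi(t)$ be one of $\chi(t)$, $t\chi(t)$, and $F(x-t)\chi(t)$, where $x$ is real. Each is holomorphic in $\Sigma$, decays rapidly, and has at most logarithmic singularities on $\partial\Sigma$. Put $\psi^\sharp(t)=\psi(t+\ii)+\psi(t-\ii)$. Shifting the contour shows that $\psi\mapsto\psi^\sharp$ multiplies the Fourier transform by $2\cosh\xi$. Convolution with $P$ multiplies it by $e^{-|\xi|}$. Hence $\int\psi^\sharp=2\int\psi$ and $P*\psi^\sharp=\psi+P*P*\psi$, which gives
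\[
\int\psi w\,dt-\int\psi\,d\nu=\int u\,\psi^\sharp\,dt .
\]
The right-hand side is $O(e^{-cL})$, uniformly in $x$. Indeed, $u$ is exponentially small on $I$, while off $I$ we have $|u|\le CL$ and $\chi$ has a Gaussian tail of size $e^{-cL^2}$. Now consider the positive measure
\[
\nu'=(1-\chi1_I)\,\nu+\chi1_I\,w\,dt .
\]
Its mass, its first moment, and the function $F*\nu'$ differ from those of $\nu$ by $O(e^{-cL})$. Add a signed affine density of size $O(e^{-cL})$ on $[L/4,3L/4]$ to restore the mass and first moment exactly. The result is still positive. It keeps the atom at zero and is at least $1-o(1)$ times Lebesgue measure on $[4\delta L,(1-4\delta)L]$. By Lemma~\ref{lem:reduce}, undoing the scaling gives a probability measure within $O(\delta)+o(1)$ of $M_i^j$. Its mean is unchanged, and its payoff against any amount has changed by $O(e^{-ck})$.
\end{proof}

From now on, assume~\eqref{eq:C}. Fix a player $j$ and write $R=R^j$ and $M=M^j$. Choose $d>0$ with $3d\le R-\max_i\ell_i$ and $2d\le\min_i\ell_i$, and put $R'=R-d$. Note that $\sum_i\ell_i\ge2R$.

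A tuple $g=(g_1,\dots,g_n)$ of continuous functions on $[0,R']$ is \emph{admissible} if $\sum_ig_i(x_i)\ge0$ whenever $\sum_ix_i=R$. A \emph{null tuple} is one of the form $(\lambda x+c_i)_i$ with $\lambda R+\sum_ic_i=0$. Write $\langle g,\rho\rangle=\sum_i\int g_i\,d\rho_i$. Subtracting a null tuple changes neither admissibility nor $\langle g,\rho\rangle$, provided that $\rho$ has total mean $R$. Let $m(g)$ be the least $m\ge0$ such that $g_i\ge-m$ for all $i$ after some null tuple is subtracted. The minimum exists because $0<R<nR'$ confines the relevant null tuples to a compact set. The next result is a quantitative dual form of the statement that all marginals near $M$ can be coupled to meet the budget.

\begin{proposition}\label{prop:rigid}
Assume~\eqref{eq:C}. There are $\eta,C>0$ with the following property. If $\rho$ is a tuple of probability measures on $[0,R']$ with total mean $R$ and $\|\rho_i-M_i\|\le\eta$ for all $i$, then every admissible $g$ satisfies $0\le m(g)\le C\langle g,\rho\rangle$.
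\end{proposition}
\begin{proof}
Call a tuple of measures on $[0,R']$ with total mean $R$ a \emph{test} if it satisfies the hypotheses of Lemma~\ref{lem:WW}. An admissible tuple has nonnegative integral against every test. In particular, $E=\langle g,M\rangle\ge0$. Put $G_i(t)=\int_0^tg_i$. We first show that $m(g)=O(E)$, with constants depending only on the values and budgets.

\textit{Step 1: normalization.} We claim that, after subtracting a null tuple,
\begin{equation}\label{eq:norm}
G_i\ge-O(E)\ \text{on }[0,\ell_i],\qquad|G_i|=O(E)\ \text{on }[0,d]\cup\{\ell_i\}.
\end{equation}

\textit{Case 1: $p^j<1$.} Consider tuples whose entries are mixtures of the laws $\Un[0,t]$, $0\le t\le R'$, where $\Un[0,0]=\delta_0$. Those with total mean $R$ are tests, and $R$ is interior to the range of possible total means. By Lagrange duality, we can therefore subtract a null tuple so that $g_i(0)\ge0$ and $G_i\ge0$ for all $i$. Since $E=\sum_i[(1-p^j)g_i(0)+p^jG_i(\ell_i)/\ell_i]$, both $g_i(0)$ and $G_i(\ell_i)$ are $O(E)$. For $t\le d$, use $\Un[t,\ell_l]$ in one battlefield $l$ and mixtures of $\delta_0$ and $\Un[0,\ell_i]$ in the others. The weights can be chosen to give total mean $R$, and this is a test. It yields $G_l(t)\le O(E)$.

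\textit{Case 2: $p^j=1$.} Subtract from each $g_i$ its average over $[0,\ell_i]$. Then $G_i(\ell_i)=0$, and integrals against tests are at least $-E$. It suffices to prove~\eqref{eq:norm} for this tuple, since adding $E/n$ to its entries makes the total change null. Put $K_i(t)=G_i(t)/(t(\ell_i-t))$. Let $i\ne l$, $0<s\le d$, and $0<t\le\ell_i-s$. In $M$, replace entry $l$ by $\Un[s,\ell_l]$, and entry $i$ by the mixture of $\Un[0,\ell_i]$ and $\Un[0,t]$ that gives the latter weight $s/(\ell_i-t)$. This is a test, and it gives
\begin{equation}\label{eq:K}
K_i(t)\ge K_l(s)-E/s .
\end{equation}
The null tuple $\lambda(x-\ell_i/2)$ shifts all the $K_i$ by the same constant, so we may assume that $K_1(d)=0$. Taking $s=t=d$ in~\eqref{eq:K} gives $|K_i(d)|\le E/d$. Taking $t=d$ gives $K_l(s)\le2E/s$. Taking $s=d$ gives $K_i(t)\ge-2E/d$ for $t\le\ell_i-d$. For larger $t$, taking $s=\ell_i-t$ gives $K_i(t)\ge-3E/(\ell_i-t)$. These bounds imply~\eqref{eq:norm}.

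\textit{Step 2: propagation.} Suppose, for some $s\ge d$, that
\begin{equation}\label{eq:ind}
|G_i|=O(E)\quad\text{on }[0,s_i]\text{ for all }i,\qquad s_i=\min\{s,\ell_i\}.
\end{equation}
Fix $l$, and let $x\in[0,R']$ satisfy $R-x\le s+d/2$. Since $n\ge3$,
\[
Z=\sum_{i\ne l}s_i\ge\min\{s+d,R+3d\}\ge R-x+d/2 .
\]
The points $(R-x)s_i/Z$, $i\ne l$, sum to $R-x$ and lie at distance at least $r=d^2/(4R^a)$ from the ends of $[0,s_i]$. Use $\delta_x$ in battlefield $l$ and the uniform laws of radius $r$ around these points in the others. This is a test, because $n-1\ge2$. Hence
\begin{equation}\label{eq:top}
g_l(x)\ge-O(E)\qquad\text{for all }l\text{ and all }x\in[0,R']\text{ with }x\ge R-s-d/2 .
\end{equation}

Next, let $0\le t<\ell_l$ with $t\le s+d/2$, and put $\ell_i'=\min\{\ell_i,R-t\}\ge2d$. By~\eqref{eq:norm} and~\eqref{eq:top}, $G_i(\ell_i')\le O(E)$. We also have
\[
\sum_{i\ne l}\ell_i'\ge(R-t)+(R-\ell_l).
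\]
If no length in the sum is truncated, this follows from $\sum_i\ell_i\ge2R$. If exactly one is truncated, the others sum to at least $2R-\ell_l-\max_i\ell_i\ge R-\ell_l$. If at least two are truncated, it follows from $t<\ell_l$. We can therefore use $\Un[t,\ell_l]$ in battlefield $l$ and mixtures of $\Un[0,d/n]$ and $\Un[0,\ell_i']$ in the others, with total mean $R$. This is a test, since $t+\ell_i'\le R$. It gives $G_l(t)\le O(E)$. Together with~\eqref{eq:norm}, this proves~\eqref{eq:ind} with $s+d/2$ in place of $s$.

Starting from $s=d$, we reach $s\ge R$ in a bounded number of steps. Then~\eqref{eq:top} shows that $m(g)\le C_1\langle g,M\rangle$ for every admissible $g$ and a constant $C_1$.

\textit{Step 3: perturbation.} Let $m=m(g)$, and normalize so that $g_i\ge-m$. The tuple $\hat g_i=\min\{g_i,(n-1)m\}$ is admissible, because one truncated term offsets all the other terms. It satisfies $|\hat g_i|\le nm$ and $\hat g\le g$. Hence
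\[
m\le m(\hat g)\le C_1\langle\hat g,M\rangle\le C_1\langle g,\rho\rangle+C_1n^2\eta\,m .
\]
Taking $\eta=1/(2C_1n^2)$ completes the proof.
\end{proof}

Together, Propositions~\ref{prop:smooth} and~\ref{prop:rigid} compare the GCBG with its relaxation.

\begin{theorem}\label{thm:value}
Fix values and budgets satisfying~\eqref{eq:C}. There is $c>0$ such that $|V^j(k)-V^j_{\rm rel}(k)|\le e^{-ck}$ for both players and all large $k$.
\end{theorem}
\begin{proof}
Take $\eta\le d$ as in Proposition~\ref{prop:rigid}, and let $\rho$ be the strategy of player $j$ from Proposition~\ref{prop:smooth}. Consider any mixed strategy on $\mathcal Q^{-j}$. Denote its marginals by $\beta_i$, and let $W$ be the best payoff that player $j$ can obtain against it in the GCBG. The tuple
\begin{equation}\label{eq:g}
g_i(x)=\frac Wn-v_i\int F(k(x-y))\,d\beta_i(y)
\end{equation}
is admissible. Since $\beta$ is also a relaxed strategy,
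\begin{equation}\label{eq:key}
0\le m(g)\le C\langle g,\rho\rangle\le C\big(W-V^j_{\rm rel}(k)+e^{-ck}\big).
\end{equation}
For an optimal strategy of the opponent, this gives $V^j(k)\ge V^j_{\rm rel}(k)-e^{-ck}$. The inequality holds for both players, and the values sum to one in both games.
\end{proof}

\subsection{The Number of Allocations}
Inequality~\eqref{eq:key} also shows that the payoff against a nearly optimal strategy is nearly linear. The next lemma converts this property into a number of atoms.

\begin{lemma}\label{lem:atoms}
Let $k\ge1$ and $\epsilon>0$. Let $\nu$ be a positive measure supported on $N\ge1$ points, with $|\nu|\le C_0k$, and let $J$ be an interval with $k/C_0\le|J|\le C_0k$. Suppose that $h'=1-P*\nu$, that $h\ge0$ on $J$, and that $\int_Jh\le C_0k^2\epsilon$. Then $N\ge c\,k\log(1+1/(k\epsilon))$, where $c>0$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Divide $J$ into $2N$ intervals of length $r=|J|/(2N)$, and choose $N$ of them with no atom in the interior. The integral of $P*\nu$ over their middle thirds is at most $C|\nu|/r\le C_2N$. On at least $N/2$ of these middle thirds it is at most $2C_2$. On each of those, $h(t)\ge t-t_0-2C_2$, where $t_0$ is the left endpoint. So either $r$ is bounded by a constant, or $\int_Jh\ge cNr^2$. In both cases, $N\ge c\min\{k,1/\epsilon\}$. This proves the lemma when $k\epsilon$ is bounded below.

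Now let $k\epsilon\le1$, and put $u=h'$. For a rational function that is $1+O(t^{-2})$ at infinity,
\[
\int_{\mathbb R}\log|u|=\pi\sum_{\text{zeros }z}|\Im z|-\pi\sum_{\text{poles }z}|\Im z| .
\]
Here the right-hand side is at least $-2\pi N$. Since $\log^+|u|\le P*\nu$, we obtain
\[
-\int_J\log|u|\le2\pi N+|\nu| .
\]
On an interval of length $r$, we have $\int|h'|\le C(r^{-1}\int|h|+r\int|h''|)$. Sum this over a partition of $J$ with $r$ of order $\sqrt{k\epsilon}$, and use $\int|h''|\le C|\nu|$. The average of $|u|$ on $J$ is then at most $C\sqrt{k\epsilon}$. By concavity of the logarithm,
\[
2\pi N\ge\tfrac12|J|\log\frac1{k\epsilon}-Ck .
\]
This proves the lemma when $k\epsilon$ is below a sufficiently small constant.
\end{proof}

For the opposite direction we use local moment matching, as in~\cite{MWY}. We apply it to the joint distribution, so that every retained allocation is affordable. Condition~\eqref{eq:C} is not needed here.

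\begin{proposition}\label{prop:upper}
For any fixed values and budgets, $S^j(k,\varepsilon)\le Ck\log(1+1/(k\varepsilon))$ for all $k\ge1$ and $0<\varepsilon\le1$.
\end{proposition}
\begin{proof}
Take an optimal strategy and integers $K,q\ge1$. In each battlefield, cut $[0,R^j]$ at its endpoints, at the multiples of $1/K$, and at the $K$-quantiles of the marginal. This gives $O(K)$ cells. Each is a single point or an open interval whose length and probability are at most $1/K$. Richter's theorem~\cite{Richter} states that the expectations of any $N$ bounded measurable functions are reproduced by a distribution on at most $N+1$ points of the same space. So some strategy with $O(Kq)$ allocations from $\mathcal Q^j$ has the same moments of orders $0,\dots,q-1$ on every cell.

If $\varepsilon\ge1/k$, take $K=\lceil1/\varepsilon\rceil$ and $q=1$. The marginal distribution functions change by at most $\varepsilon$, and so does every payoff, since $F$ increases from $0$ to $1$. In this range, $1/\varepsilon$ is of the claimed order.

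If $\varepsilon<1/k$, take $K=\lceil2k\rceil$ and $q\ge2$. We have $|F^{(q)}(t)|/q!\le(1+t^2)^{-q/2}$. Consider a cell of length $r$ at distance $\Delta$ from the opponent's amount $y$. On this cell, $F(k(x-y))$ differs from a polynomial of degree less than $q$ by at most $2^{1-q}kr/(1+k^2\Delta^2)$. These bounds sum to $O(2^{-q})$ over the open cells, each of which has probability at most $1/K$. Every payoff therefore changes by $O(2^{-q}/k)$, and $q=O(\log(1+1/(k\varepsilon)))$ suffices.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix values and budgets satisfying~\eqref{eq:C}. There are $c,C,\varepsilon_0,k_0>0$ such that the following hold for both players and all $k\ge k_0$.
\begin{enumerate}
\item[(a)] If $e^{-k}\le\varepsilon\le\varepsilon_0$, then
\[
c\,k\log\Big(1+\frac1{k\varepsilon}\Big)\le S^j(k,\varepsilon)\le C\,k\log\Big(1+\frac1{k\varepsilon}\Big).
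\]
\item[(b)] If $0\le\varepsilon\le e^{-k}$, and in particular for exactly optimal play, then $S^j(k,\varepsilon)\ge ck^2$.
\end{enumerate}
Both lower bounds hold for the support of each single marginal of every $\varepsilon$-optimal strategy.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bounds, consider an $\varepsilon$-optimal strategy of player $-j$, with $0\le\varepsilon\le\varepsilon_0$. Define $\beta$, $W$, $\rho$, and $g$ as in the proof of Theorem~\ref{thm:value}, so that $W\le V^j(k)+\varepsilon$. Put $\epsilon=\varepsilon+e^{-c_0k}$, where $c_0$ is the rate in that proof. By~\eqref{eq:key} and Theorem~\ref{thm:value}, both $m(g)$ and $\langle g,\rho\rangle$ are $O(\epsilon)$. Subtract the minimizing null tuple from~\eqref{eq:g}, and add $m(g)$ to each entry. This gives functions
\[
f_i(x)=\lambda x+c_i-v_i\int F(k(x-y))\,d\beta_i(y)\ge0\qquad\text{on }[0,R'],
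\]
with $\langle f,\rho\rangle=O(\epsilon)$ and $\lambda R+\sum_ic_i=W+n\,m(g)\le V^j(k)+O(\epsilon)$.

We next bound $\lambda$ from below. Integrate $f$ against $M$ dilated by $s=1+d/R$, which is supported in $[0,R']$. By~\eqref{eq:dilate} and $V^j(k)\to V^j_\infty$,
\[
\lambda d\ge\Big(1-\frac1s\Big)\frac{R^b}{2R^a}-o(1)-O(\epsilon).
\]
So $\lambda$ is at least a positive constant if $\varepsilon_0$ is small and $k_0$ is large.

Fix a battlefield $i$. We may assume that $\beta_i$ has a finite support, of size $N$. Let $\nu$ be $kv_i/\lambda$ times the image of $\beta_i$ under $y\mapsto ky$. Put $h(t)=(k/\lambda)f_i(t/k)$ and $J=[k\ell_i/3,2k\ell_i/3]$. Then $h'=1-P*\nu$ and $|\nu|=O(k)$. Since $\rho_i\ge M_i/2$ on $[\ell_i/3,2\ell_i/3]$, we have $\int_Jh=O(k^2\epsilon)$. Lemma~\ref{lem:atoms} and the bound $\epsilon\le2\max\{\varepsilon,e^{-c_0k}\}$ now give
\[
N\ge c\min\Big\{k^2,\;k\log\Big(1+\frac1{k\varepsilon}\Big)\Big\},
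\]
where the second term is infinite for $\varepsilon=0$. This implies both lower bounds.
\end{proof}

\section{An Illustrative Example}
Consider eight battlefields with values $0.2$, $0.15$, $0.15$, and five values of $0.1$, and let $R^a=10$ and $R^b=5$. Condition~\eqref{eq:C} holds, since $0.2<0.25$. By Theorem~\ref{thm:value} and~\eqref{eq:dilate}, the value for player $a$ tends to $3/4$. By comparison, the pure profiles of~\cite[Theorem 4]{FSSB} give player $a$ a payoff that tends to $1$. For large $k$, Theorem~\ref{thm:main} gives the following numbers of allocations for either player.
\begin{center}
\begin{tabular}{c|cccccc}
$\varepsilon$&$k^{-1/2}$&$k^{-1}$&$k^{-2}$&$e^{-\sqrt k}$&$e^{-k}$&$0$\\\hline
$S^j(k,\varepsilon)$&$\Theta(\sqrt k)$&$\Theta(k)$&$\Theta(k\log k)$&$\Theta(k^{3/2})$&$\Theta(k^2)$&$\Omega(k^2)$
\end{tabular}
\end{center}
For $1/k\le\varepsilon\le\varepsilon_0$, the order is $1/\varepsilon$ whatever the steepness. The smooth payoff helps only at finer accuracies, where the number of allocations grows logarithmically in $1/\varepsilon$.

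In the relaxed game, Theorem~\ref{thm:count} shows that each player uses $(2+o(1))k^2$ different amounts in the first battlefield. This holds for every fixed $R^b<10$. At $R^b=10$, the number becomes $(3+o(1))k^2$.

\section{Conclusion}
In this paper, we have measured the randomization required by the generalized Colonel Blotto game when the payoff is steep and no battlefield is dominant. For accuracies between $e^{-k}$ and a small constant, we have shown that the number of allocations needed is of order $k\log(1+1/(k\varepsilon))$, and that exactly optimal play needs at least order $k^2$. We have also shown that, under the same assumptions, hard budgets have an exponentially small effect on the value. For the relaxed game, we have found the asymptotic number of atoms for all fixed values and budgets.

We have not proved an upper bound for exactly optimal strategies under hard budgets, nor that such strategies can always be chosen with finite support. Lower bounds for games that violate~\eqref{eq:C} also remain open.

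\end{document}
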